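# Time-varying voltages remove multistability from well-connected lossless power grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the operating points of the lossless flux-decay model with constant excitation. Voltages are required to be positive, and the angles are unrestricted. On every network and at every loading, the voltages at a stable operating point, relative to their no-load values, have a weighted harmonic mean above 2/3. If the normalized algebraic connectivity is at least 1/2, the stable operating point is unique for zero or sufficiently small power transfers. Both constants are sharp. Under a stronger explicit condition, met on every topology by sufficiently strong lines, the set of feasible transfers is convex and each of its interior points has exactly one stable operating point. Finally, for two-axis machines of moderate saliency and zero optimal transfers, connectivity 1/2 makes a distributed internal-model regulator converge to the desired state from almost every initial condition.

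## 1. Introduction

A frequency regulator decides how much power each control area exports. It does not decide how the network carries these exports. In a meshed grid with constant voltages, the same exports can be carried by several stable states, which differ by power circulating around cycles. Stronger lines do not help: a ring of five or more identical machines has a stable loop flow at every susceptance. Convergence theorems for frequency regulators are therefore usually local, and they start from an operating point whose existence and stability are assumed.

Trip, Bürger and De Persis [1] designed distributed internal-model controllers for a model in which the voltages vary. They assume that the optimal exports are feasible, that the line angles are below $\pi/2$, and that a Hessian is positive definite. In their analysis the voltage dynamics is a complication, since it is the reason for the last assumption. We show that it also removes the obstruction described above.

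*Literature review.* Energy-based regulation has been developed further in [2], [3], [4]. Local stability criteria for the flux-decay and two-axis models are given in [5], [6]. For constant voltages, multiple stable solutions go back to [7], loop flows are studied in [8], and uniqueness within a winding cell is proved in [9]. Feasibility with constant voltages and angle limits is strongly NP-hard [10]. For load buses with variable voltage, uniqueness is known on a convexity domain of the energy [11], and a high-voltage solution is known to exist on feasible radial networks [12]. For DC grids, the feasible set is convex and corresponds one-to-one to the weakly stable operating points [13].

Global results exist for one generator on an infinite bus [14], for constant-voltage networks under parameter conditions [15], and for inverters controlled as virtual oscillators, under a connectivity condition [16]. Identical Kuramoto oscillators synchronize almost globally on dense graphs [17], [18] and on expanders [19]. They also do so when the Laplacian has condition number below 2, a bound that is sharp for general couplings [20], [21]. We are not aware of a uniqueness theorem for the flux-decay model on meshed networks that leaves the angles unrestricted.

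*Main contribution.* The results use two dimensionless numbers defined in Section 2: a normalized algebraic connectivity $\lambda$ and a normalized electrical radius $h\ge1/\lambda$. On every topology, $h\to0$ as the lines are strengthened. Throughout, the network is lossless, the excitation is constant, and operating points have positive voltages.

(i) At every stable operating point, the weighted harmonic mean of the relative voltages exceeds $2/3$ (Theorem 1). There is no condition on the network or the loading, and the constant is sharp.

(ii) If $\lambda\ge1/2$, there is exactly one stable operating point for zero or sufficiently small transfers (Theorem 2). For every $\lambda<1/2$ this fails on some ring.

(iii) If $h+1/\lambda\le2$, no stable operating point carries a loop flow, at any loading. At most one operating point for given transfers then satisfies the hypotheses of [1]. If $h\le1/36$, the feasible transfers form a convex set, and each interior point has exactly one stable operating point, which a semidefinite program computes (Theorem 3).

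(iv) Under the hypotheses of Theorem 2 or 3, the controllers of [1] reach this operating point along almost every solution that keeps synchronism and keeps the voltages positive and away from zero (Theorem 4). For two-axis machines of moderate saliency with $\lambda\ge1/2$, both provisos disappear when the optimal transfers are zero. They also disappear for small transfers if the unloaded network has finitely many equilibria (Theorem 5).

Averaging a second variation over a few test directions is a familiar device in the Kuramoto literature [17], [20]. The new ingredient is a pair of directions that move angles and voltages together, chosen so that the transfers cancel.

Section 2 sets up the model, and Section 3 proves the voltage bound. Sections 4 and 5 treat small and arbitrary transfers. Section 6 studies the closed loop. Section 7 contains the examples that show sharpness, and Section 8 concludes.

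## 2. System model

The grid is a connected graph with $n\ge2$ nodes. The line $\{i,k\}$ has susceptance $B_{ik}>0$, and $\sum_{ik}$ counts each line once. The flux-decay model of [1] is

$$
\dot\delta=\omega,\qquad M\dot\omega=u-P^l-A\omega-\nabla_\delta W,\qquad T\dot V=-\nabla_VW, \tag{1}
$$

$$
W(\delta,V)=\tfrac12\sum_iF_iV_i^2-\sum_{ik}B_{ik}V_iV_k\cos(\delta_i-\delta_k)-\sum_iE_iV_i .
$$

Here $\delta,\omega,V$ are the angles, frequency deviations and voltages, $u$ is the generation and $P^l$ the demand. In terms of machine data, $F_i=(X_{di}-X'_{di})^{-1}-B_{ii}$ and $E_i=E_{fi}/(X_{di}-X'_{di})$. The following physical conditions hold throughout.

**Assumption 1.** The matrices $M,A,T$ are diagonal and positive definite, each $E_i$ is a positive constant, and $\kappa_i:=F_i-\sum_{k\ne i}B_{ik}>0$.

### 2.1. Operating points

A *transfer vector* is a $P\in\mathbb R^n$ with $\mathbf 1^\top P=0$. An *operating point* for $P$ is a pair $(\delta,V)$ with

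$$
V>0,\qquad \nabla_VW=0,\qquad \nabla_\delta W=P .
$$

Angles are taken modulo $2\pi$ and modulo a common rotation. The set of transfer vectors that have an operating point is denoted by $\mathcal D$. Its interior is taken in the hyperplane $\mathbf 1^\top P=0$.

An operating point is:

- *weakly stable* if $\nabla^2W$ is positive semidefinite, and a *saddle* otherwise;
- *stable* if $\nabla^2W$ is positive definite modulo the rotation;
- *secure* if it satisfies [1, Assumption 2]. That is, the line angles $\eta_{ik}=\delta_i-\delta_k$ lie in $(-\pi/2,\pi/2)$ modulo $2\pi$, and the Hessian of $W$ is positive definite when they are treated as independent variables.

Secure points are stable. Lemma 3 relates these notions to the dynamics. A *loop flow* is a cycle whose lines all carry nonzero power in the same direction around it.

### 2.2. Normalization

Let $H$ have entries $H_{ii}=F_i$ and $H_{ik}=-B_{ik}$. It is positive definite and its inverse has positive entries. The no-load voltages are $V^0=H^{-1}E>0$. Put

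$$
N=E^\top V^0,\qquad \varrho_i=\frac{E_iV_i^0}{N},\qquad v_i=\frac{V_i}{V_i^0},\qquad e_i=\exp(j\delta_i),\qquad z=ve .
$$

Products, quotients and functions of vectors are taken entrywise, and a bar denotes conjugation. For $f,g\in\mathbb C^n$ define

$$
\langle f\rangle=\sum_i\varrho_if_i,\qquad [f,g]=\frac1N\sum_{ik}B_{ik}V_i^0V_k^0(\bar f_i-\bar f_k)(g_i-g_k),\qquad (f,g)=\langle\bar fg\rangle+[f,g].
$$

Write $[f]^2=[f,f]$ and $\|f\|^2=(f,f)$, and let $\mathcal L$ be the Laplacian with $[f,g]=\langle\bar f\mathcal Lg\rangle$. From $HV^0=E$ we get $(V^0f)^*H(V^0f)=N\|f\|^2$. Therefore

$$
W/N=\tfrac12\|z\|^2-\langle v\rangle .
$$

With $p_i=P_i/(N\varrho_i)$, the equations of an operating point become

$$
\bar z\,(z+\mathcal Lz)=v+jp,\qquad\text{that is,}\qquad (z,f)=\langle(v-jp)f/z\rangle\ \text{ for all } f. \tag{2}
$$

The numbers $\lambda$ and $h$ are the best constants in

$$
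\lambda\big\langle|f-\langle f\rangle|^2\big\rangle\le[f]^2,\qquad \max_i|f_i-\langle f\rangle|^2\le h\,[f]^2 .
$$

Thus $\lambda$ is the smallest nonzero eigenvalue of $\mathcal L$, and $1/\lambda\le h$.

**Remark 1.** For identical machines, $\lambda$ is the algebraic connectivity of the susceptance graph divided by $\kappa$. In general, $H\mathbf 1=\kappa$ implies that each $V_i^0$ lies between the smallest and the largest of the ratios $E_k/\kappa_k$. If $X_{\rm eff}$ is the largest effective reactance between two nodes, it follows that

$$
h\le X_{\rm eff}\Big(\sum_i\kappa_i\Big)\left(\frac{\max_iE_i/\kappa_i}{\min_iE_i/\kappa_i}\right)^2 . \tag{3}
$$

Multiplying all line susceptances by $t$, with $\kappa$ and $E$ fixed, therefore gives $h=O(1/t)$.

## 3. A voltage bound for the multimachine power network

We first express the Hessian in complex coordinates. A variation $r$ of $v$ and $\beta$ of $\delta$ is represented by $y=(r+jv\beta)e\in\mathbb C^n$. The common rotation is $y=jz$, which lies in the kernel of the Hessian.

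**Lemma 1.** *At an operating point, $v\le1$ and $[z]^2=\langle v-v^2\rangle$. The Hessian of $W/N$ is the real quadratic form*

$$
\mathcal H(y)=\|y\|^2+\operatorname{Re}(z,y^2/z)-\big\langle(\operatorname{Re}\bar ey)^2/v\big\rangle . \tag{4}
$$

*Equivalently,*

$$
\mathcal H(y)=\|y\|^2-\big\langle(\operatorname{Im}\bar ey)^2/v\big\rangle+\big\langle p\operatorname{Im}(y^2/z^2)\big\rangle, \tag{5}
$$

$$
\mathcal H(y)=[y]^2+\operatorname{Re}[z,y^2/z]+\big\langle(2-1/v)(\operatorname{Re}\bar ey)^2\big\rangle . \tag{6}
$$

*Proof.* At a node where $v$ is largest, $\operatorname{Re}\bar z_i(\mathcal Lz)_i\ge0$, so (2) gives $v_i^2\le v_i$. Averaging (2) gives $[z]^2=\langle v-v^2\rangle$.

Along the variation, $z$ has first derivative $y$ and second derivative $(2jr\beta-v\beta^2)e=y^2/z-r^2e/v$. By (2), $\operatorname{Re}(z,r^2e/v)=\langle r^2/v\rangle$, which proves (4). Applying (2) to $f=y^2/z$ gives (5). Expanding both inner products in (4) gives (6). ∎

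For $\psi\in\mathbb C^n$ consider the directions $y_1=1-\psi$ and $y_2=j(1+\psi)$. They satisfy

$$
(\operatorname{Im}\bar ey_1)^2+(\operatorname{Im}\bar ey_2)^2=|e^2+\psi|^2,\qquad y_1^2+y_2^2=-4\psi .
$$

By (5), the average of $\mathcal H(y_1)$ and $\mathcal H(y_2)$ is

$$
\Delta(\psi)=1+\|\psi\|^2-\Big\langle\frac{|e^2+\psi|^2}{2v}\Big\rangle-2\big\langle p\operatorname{Im}(\psi/z^2)\big\rangle . \tag{7}
$$

The transfers drop out for $\psi_0=\tfrac12ve^2$. On each line,

$$
|\psi_{0i}-\psi_{0k}|^2=\tfrac14(v_i-v_k)^2+\tfrac14v_iv_k|e_i+e_k|^2|e_i-e_k|^2\le|z_i-z_k|^2,
$$

with strict inequality unless $z_i=z_k$. Hence, if $z$ is not constant,

$$
\|\psi_0\|^2<\tfrac14\langle v^2\rangle+[z]^2=\big\langle v-\tfrac34v^2\big\rangle . \tag{8}
$$

**Theorem 1.** *On every network and for every transfer vector, a weakly stable operating point satisfies*

$$
\sum_i\varrho_i\frac{V_i^0}{V_i}<\frac32 .
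$$

*Proof.* If $z$ is constant, then $v=1$ by (2). Otherwise (7) and (8) give

$$
0\le\Delta(\psi_0)<\Big\langle\frac12+\frac{7v}8-\frac{3v^2}4-\frac1{2v}\Big\rangle=\Big\langle\frac23-\frac4{9v}-\frac{(3v-2)^2(6v+1)}{72v}\Big\rangle .
$$

Therefore $\langle1/v\rangle<3/2$. ∎

In particular, $\frac23\varrho_i\le v_i\le1$. The set $\mathcal S$ of all weakly stable operating points, over all transfers, is therefore compact. The bound on the voltages also confines the angles.

**Corollary 1.** *Let $\lambda\ge1/2$. At a weakly stable operating point for any transfer vector, the mean phasor $m=\langle z\rangle$ satisfies*

$$
|m|^2>\frac49\Big(1-\frac1{2\lambda}\Big),\qquad |m|^2>\Big(2-\frac1\lambda\Big)[z]^2 . \tag{9}
$$

*If $h+1/\lambda\le2$, all angles lie in an open half-circle and there is no loop flow.*

*Proof.* Theorem 1 and Jensen's inequality give $\langle v\rangle>2/3$. So $\langle v^2\rangle>4/9$ and

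$$
\langle v^2\rangle>\tfrac23\langle v\rangle=\tfrac23\big(\langle v^2\rangle+[z]^2\big),
$$

that is, $\langle v^2\rangle>2[z]^2$. Now (9) follows from $|m|^2\ge\langle v^2\rangle-[z]^2/\lambda$.

If $h+1/\lambda\le2$, then $|z_i-m|^2\le h[z]^2<|m|^2$. After a rotation, all angles lie in $(-\pi/2,\pi/2)$. Every line then carries power from the larger angle to the smaller one, which excludes a loop flow. ∎

## 4. Uniqueness in the presence of small transfers

For $P=0$ the desired operating point is the in-phase state $z=1$. A correction to $\psi_0$ shows that all other operating points are saddles.

**Theorem 2.** *Let $\lambda\ge1/2$. For $P=0$, the in-phase state is the only weakly stable operating point. Moreover, there is $\varepsilon>0$, depending on the network, such that every transfer vector with $|P|<\varepsilon$ has exactly one weakly stable operating point, and that point is stable.*

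*Proof.* Let $z$ be a nonconstant operating point for $P=0$. Rotate it so that $m=\langle z\rangle\ge0$, and put $\mu=\langle v\rangle\in(0,1]$. Equation (2) reads $(I+\mathcal L)z=e$. Hence $\langle e\rangle=m$, and the spectral theorem gives

$$
\mu=\big\langle\bar e\,(I+\mathcal L)^{-1}e\big\rangle\le m^2+\frac{1-m^2}{1+\lambda}\le\frac{2+m^2}3 . \tag{10}
$$

Take $\psi=\psi_0+tz$ with $t$ real. Since $(z,f)=\langle\bar ef\rangle$, we have $(z,\psi_0)=m/2$ and $\|z\|^2=\mu$. With (8) and $\langle v^2\rangle\ge\mu^2$, this yields

$$
\|\psi\|^2<\mu-\tfrac34\mu^2+tm+t^2\mu,\qquad \langle\bar e^2\psi\rangle=\tfrac12\mu+tm .
$$

Expanding $|e^2+\psi-2ve^2|^2\ge0$ gives

$$
\frac{|e^2+\psi|^2}{2v}\ge2+2\operatorname{Re}(\bar e^2\psi)-2v .
$$

Substitute these estimates in (7) and choose $t=m/(2\mu)$. Then

$$
\Delta(\psi)<2\mu-1-\tfrac34\mu^2-\frac{m^2}{4\mu}=\frac{\mu(2-\mu)(3\mu-2)-m^2}{4\mu}.
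$$

The right-hand side is nonpositive, because $0<\mu(2-\mu)\le1$ and $3\mu-2\le m^2$ by (10). So $z$ is a saddle.

At $z=1$, formula (6) reads $\mathcal H(y)=[y]^2+\langle(\operatorname{Re}y)^2\rangle$, so this point is stable. By the inverse function theorem, each small $P$ has exactly one operating point near it, and that point is stable. Since $\mathcal S$ is compact, all weakly stable operating points approach $z=1$ as $P\to0$. ∎

## 5. Uniqueness and optimal dispatch in the presence of arbitrary transfers

### 5.1. Secure operating points

Corollary 1 excludes winding at every loading. For secure points this is enough for uniqueness. The proof adapts the use of squared voltages in [12] and the monotonicity argument of [9].

We use standard facts about a matrix with nonpositive off-diagonal entries [22, Ch. 6]. It is a nonsingular M-matrix if and only if it maps some nonnegative vector to a positive one, and its inverse is then nonnegative. For a symmetric matrix this property is equivalent to positive definiteness.

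**Proposition 1.** *If $h+1/\lambda\le2$, every transfer vector has at most one secure operating point.*

*Proof.* Treat the line angles as independent variables in $(-\pi/2,\pi/2)$. Put $s_i=V_i^2$, and let $\varphi=\nabla_\eta W$ be the line flows. Then $V_i\,\partial W/\partial V_i$ equals

$$
G_i(s,\varphi)=F_is_i-E_i\sqrt{s_i}-\sum_{k\sim i}\sqrt{B_{ik}^2s_is_k-\varphi_{ik}^2}.
$$

Each $G_i$ is convex on the convex domain $s>0$, $|\varphi_{ik}|<B_{ik}\sqrt{s_is_k}$. The matrix $J=\partial G/\partial s$ has nonpositive off-diagonal entries.

At a zero of $G$ we have $HV\le E$, so $V\le V^0$. There $J$ equals, up to positive diagonal factors, the Schur complement of the $\eta$-block of the Hessian. So the zero is secure exactly when $J$ is a nonsingular M-matrix.

If $s$ is a zero of $G(\cdot,\varphi)$, convexity gives

$$
J\,(s-s')\ge-G(s',\varphi). \tag{11}
$$

A secure zero therefore dominates every $s'$ with $G(s',\varphi)\le0$. In particular, there is at most one secure zero for each $\varphi$.

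Let $(s^0,\varphi^0)$ and $(s^1,\varphi^1)$ be secure operating points for the same $P$. Moving each $s^l$ slightly along $-J^{-1}\mathbf 1$ gives $\underline s^l$ with $G(\underline s^l,\varphi^l)<0$. By convexity, $G(\underline s^t,\varphi^t)<0$ along the linear interpolation, $0\le t\le1$.

The set of $t$ for which $\varphi^t$ has a secure zero is open, by the implicit function theorem. It is also closed. Indeed, these zeros lie between $\underline s^t$ and $(V^0)^2$, and at a limit point (11) with $s'=\underline s^t$ shows that $J$ is a nonsingular M-matrix. So a smooth path of secure zeros joins the two points.

Along this path, $\varphi^1-\varphi^0=K(t)\,d\eta/dt$, where $K(t)$ is the positive definite Schur complement of the $V$-block. Hence $(\varphi^1-\varphi^0)^\top(\eta^1-\eta^0)>0$ unless $\varphi^1=\varphi^0$. By Corollary 1, $\eta^0$ and $\eta^1$ are differences of real node angles. The same product therefore equals $(P-P)^\top(\delta^1-\delta^0)=0$. So $\varphi^1=\varphi^0$, and the two points coincide. ∎

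### 5.2. The feasible set

For stronger lines we can describe all weakly stable points and all feasible transfers. We use a semidefinite relaxation of the kind familiar from optimal power flow [23]. Let $\mathcal X$ be the set of Hermitian matrices $\Phi\succeq0$ such that

$$
\operatorname{Re}\big((I+\mathcal L)\Phi\big)_{ii}\le\sqrt{\Phi_{ii}}\qquad\text{for all }i .
$$

Put $p_i(\Phi)=\operatorname{Im}((I+\mathcal L)\Phi)_{ii}$ and $P_i(\Phi)=N\varrho_ip_i(\Phi)$. The set $\mathcal X$ is convex. It is compact, since the constraints imply $\sum_i\varrho_i\Phi_{ii}\le\sum_i\varrho_i\sqrt{\Phi_{ii}}$. By (2), every operating point gives $zz^*\in\mathcal X$, so $\mathcal D\subset P(\mathcal X)$.

**Theorem 3.** *Let $h\le1/36$. Then $\mathcal D=P(\mathcal X)$, so $\mathcal D$ is compact and convex. Every $P\in\mathcal D$ has exactly one weakly stable operating point $z$. This point is stable if and only if $P$ is in the interior of $\mathcal D$. The matrix $zz^*$ is the unique solution of*

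$$
\max\{\varrho^\top\Phi\varrho:\ \Phi\in\mathcal X,\ P(\Phi)=P\}. \tag{12}
$$

The proof rests on the following lemma, which turns weak stability into a global certificate.

**Lemma 2.** *Let $h\le1/36$, and let $z$ be a weakly stable operating point. There are $a\in\mathbb C^n$ with $\operatorname{Re}a>0$ and $\tau\ge0$ such that the Hermitian form*

$$
Y(f)=\operatorname{Re}(af,f)-\Big\langle\frac{\operatorname{Re}a}{2v}|f|^2\Big\rangle-\tau|\langle f\rangle|^2
$$

*is positive semidefinite with kernel $\mathbb Cz$. Moreover, $\tau>0$ if and only if $z$ is stable.*

*Proof.* We write $\mathcal H(\cdot,\cdot)$ and $Y(\cdot,\cdot)$ for the associated real bilinear forms. Let $\mathbb C_0^n$ be the space of vectors with $\langle f\rangle=0$. On it, $|f|_\infty\le[f]/6$. For all vectors, $[fg]\le|f|_\infty[g]+|g|_\infty[f]$.

*Step 1: estimates.* Rotate $z$ so that $m>0$. Write $z=m(1+w)$ with $w\in\mathbb C_0^n$, and put $g=1/(1+w)$. From (9) and $1/\lambda\le1/36$,

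$$
m\ge0.66,\quad [w]\le0.72,\quad |w|_\infty\le0.12,\quad |g|_\infty\le1.14,\quad [g]\le|g|_\infty^2[w]\le0.94 .
$$

In particular $v>1/2$, so $0<2-1/v\le1$. For $f\in\mathbb C_0^n$ we obtain

$$
|gf|_\infty\le0.19[f],\qquad [gf]\le1.3[f],\qquad [gf^2]\le0.41[f]^2 . \tag{13}
$$

Since $[z,y^2/z]=[w,gy^2]$, formula (6) gives

$$
\mathcal H(f)\ge0.7[f]^2,\qquad |\mathcal H(1,f)|\le\big(0.72\cdot1.3+\tfrac16\big)[f]\le1.103[f].
$$

*Step 2: the multipliers.* Let $x$ minimize $\mathcal H(1+x)$ over $\mathbb C_0^n$. Then $\mathcal H(x)=-\mathcal H(1,x)$, so $[x]\le1.58$. Put $y=m(1+x)$.

The functional $\mathcal H(y,\cdot)$ vanishes on $\mathbb C_0^n$ and on $jz$. Therefore, for some real $\tau$,

$$
\mathcal H(y,f)=2\tau m\operatorname{Re}\langle f\rangle\qquad\text{for all }f. \tag{14}
$$

The decomposition $\mathbb C^n=\mathbb Ry\oplus\mathbb Rjz\oplus\mathbb C_0^n$ is $\mathcal H$-orthogonal, and $\mathcal H(y)=2\tau m^2$. So $\tau\ge0$, with strict inequality exactly when $z$ is stable.

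Set $a=y/z=1+g(x-w)$. Since $[x-w]\le2.3$, (13) gives $|a-1|_\infty\le0.44$ and $[a]\le3$. In particular $\operatorname{Re}a>0$.

*Step 3: positivity.* Polarizing (4) and using $y=az$, we find

$$
\mathcal H(y,f)=\operatorname{Re}(az,f)+\operatorname{Re}(z,af)-\big\langle(\operatorname{Re}a)\operatorname{Re}(\bar ef)\big\rangle=2Y(z,f)+2\tau m\operatorname{Re}\langle f\rangle .
$$

By (14), $z$ lies in the kernel of $Y$. As $Y$ is Hermitian, so does $\mathbb Cz$. For nonzero $f\in\mathbb C_0^n$, the bound $v>1/2$ gives

$$
Y(f)\ge\operatorname{Re}[af,f]\ge[f]^2-[(a-1)f]\,[f]\ge(1-0.44-0.5)[f]^2>0 .
$$

Since $\mathbb C^n=\mathbb Cz\oplus\mathbb C_0^n$, the claim follows. ∎

*Proof of Theorem 3.* Let $z\in\mathcal S$ have normalized transfers $p$, and take $a,\tau,Y$ from Lemma 2. Write $\Phi\in\mathcal X$ as $\sum_lf_lf_l^*$, and put $\nu_i=\sqrt{\Phi_{ii}}$. The constraints and $\operatorname{Re}a>0$ give

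$$
\sum_lY(f_l)+\tau\varrho^\top\Phi\varrho\le\Big\langle(\operatorname{Re}a)\Big(\frac v2-\frac{(\nu-v)^2}{2v}\Big)\Big\rangle+\big\langle(\operatorname{Im}a)\,p(\Phi)\big\rangle .
$$

Equality holds at $\Phi=zz^*$. This is the only matrix with $\sum_lY(f_l)=0$ and $\nu=v$. Subtracting the equality gives

$$
\tau\big(\varrho^\top\Phi\varrho-|m|^2\big)<\big\langle(\operatorname{Im}a)(p(\Phi)-p)\big\rangle\qquad\text{for all }\Phi\in\mathcal X\setminus\{zz^*\}. \tag{15}
$$

If such a $\Phi$ has $p(\Phi)=p$, then $\tau>0$ and $\varrho^\top\Phi\varrho<|m|^2$. So $zz^*$ is the unique solution of (12), and no other point of $\mathcal S$ has the same transfers.

Put $\mathcal C=P(\mathcal X)$. If $\tau=0$, then (15) shows that the transfer vector of $z$ is the strict minimizer of a linear function on $\mathcal C$, so it is not interior. If $\tau>0$, then $z$ is stable. By the inverse function theorem, all nearby transfer vectors then have stable operating points.

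Let $\mathcal P\subset\mathcal D\subset\mathcal C$ be the set of transfer vectors of the points of $\mathcal S$. It is compact. We have just shown that $\mathcal P\cap\operatorname{int}\mathcal C$ is open and corresponds exactly to the stable points. This set contains $0$ and is relatively closed in the connected set $\operatorname{int}\mathcal C$, so it equals $\operatorname{int}\mathcal C$. Taking closures gives $\mathcal P=\mathcal D=\mathcal C$. ∎

**Remark 2.** Under the hypothesis of Theorem 3, minimizing a convex generation cost over all operating points is the convex problem $\min\{C(P^l+P(\Phi)):\Phi\in\mathcal X\}$. This holds even when the dispatch that ignores the network is infeasible, a case excluded in [1, Lemma 4]. The theorem is a counterpart, for machine networks, of the DC result in [13].

## 6. Almost global frequency regulation in the presence of time-varying power demand

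Let the demand be $P_i^l=P_i^c+R_i\sigma_i$ with $\dot\sigma_i=S_i\sigma_i$. Here $P^c$ is constant, $S_i$ is skew-symmetric and nonsingular, and $(R_i,S_i)$ is observable. The amplitudes are arbitrary. We use the controllers of [1] without modification:

$$
\dot\theta=-L_c\theta-Q^{-1}\omega,\qquad \dot\vartheta_i=S_i\vartheta_i-R_i^\top\omega_i,\qquad u_i=q_i^{-1}\theta_i+R_i\vartheta_i . \tag{16}
$$

The matrix $L_c$ is the Laplacian of a connected undirected communication graph, and $Q=\operatorname{diag}(q_i)>0$ defines the cost $\frac12u^\top Qu$. The optimal marginal cost and transfers for the constant demand are

$$
\theta^*=\frac{\mathbf 1^\top P^c}{\mathbf 1^\top Q^{-1}\mathbf 1},\qquad P^*=\theta^*Q^{-1}\mathbf 1-P^c .
$$

Besides (1), we treat the two-axis model with $X'_{di}=X'_{qi}$ [24]. It has a second flux variable $V'$, with $T'\dot V'=-\nabla_{V'}W$ and $T'$ positive diagonal. Its energy is

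$$
W=\tfrac12Z^*HZ-E^\top V+\tfrac12\sum_i\varsigma_iV_i'^2,\qquad Z=(V+jV')e, \tag{17}
$$

where $\varsigma_i=(X_{qi}-X'_{qi})^{-1}-(X_{di}-X'_{di})^{-1}\ge0$. Setting $V'=0$ recovers the flux-decay energy. We write $\Psi$ for the flux variables of either model.

In the errors $\tilde\theta=\theta-\theta^*\mathbf 1$ and $\tilde\vartheta=\vartheta-\sigma$, the closed loop is autonomous. We denote its state, taken modulo the common rotation, by $\xi$. Equilibria are called stable, weakly stable or saddles according to $\nabla^2W$, as before.

**Lemma 3.** *For either model, the equilibria are the points where $\omega,\tilde\theta,\tilde\vartheta,\nabla_\Psi W$ vanish and $\nabla_\delta W=P^*$. Furthermore:*

*(a) Every solution whose real-valued angle differences are bounded converges to an equilibrium. If $P^*=0$, every solution does.*

*(b) Stable equilibria are exponentially stable. The initial states of solutions that converge to saddles form a null set.*

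*Proof.* We have $\Psi^\top\nabla_\Psi W\ge(\min_i\kappa_i)|\Psi|^2-|E||\Psi|$. So $\Psi$ eventually stays in a fixed ball, and solutions exist for all positive time. The storage function of [1],

$$
U=W-P^{*\top}\delta+\tfrac12\omega^\top M\omega+\tfrac12|\tilde\theta|^2+\tfrac12|\tilde\vartheta|^2,
$$

satisfies $-\dot U\ge c(|\omega|^2+|L_c\tilde\theta|^2+|\dot\Psi|^2)$ for some $c>0$. Write $U_k=U(\xi(k))$ and $d_k=(U_k-U_{k+1})^{1/2}$. We claim that, once $\Psi$ is in the ball,

$$
|\nabla U(\xi(t))|\le Cd_k\qquad(k\le t\le k+1), \tag{18}
$$

with $C$ independent of $P^*$.

The Hessian of $W$ is bounded on the ball, so $\frac d{dt}\nabla W$ has $L^2$ norm $O(d_k)$ on this interval. So does $\nabla_\Psi W$, which is therefore $O(d_k)$ pointwise.

Put $\gamma=\nabla_\delta W-P^*\in\mathbf 1^\perp$. The variables $(\omega,\tilde\theta,\tilde\vartheta,\gamma)$ solve a fixed linear system. Its input $\dot\gamma$ and its output $(\omega,L_c\tilde\theta)$ have $L^2$ norm $O(d_k)$. To prove (18), it suffices to show that this system is observable.

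If input and output vanish, then $\tilde\theta=\alpha\mathbf 1$ and $R_i\tilde\vartheta_i=\gamma_i-\alpha/q_i$ are constant. Since $(R_i,S_i)$ is observable and $S_i$ is nonsingular, $\tilde\vartheta=0$. Then $\mathbf 1^\top\gamma=0$ forces $\alpha=0$ and $\gamma=0$. This proves (18). As $|\dot\xi|\le C'|\nabla U|$, the equilibria are exactly the critical points of $U$.

(a) In both cases $U$ is bounded below and the solution has an accumulation point. When $P^*=0$ we take the angles on the torus. We now apply the Łojasiewicz argument [25]. Since $U$ is analytic, near the accumulation point $|U-U_\infty|^b\le C''|\nabla U|$ for some $b\in(0,1)$. By (18), $d_k$ is then bounded by a constant times

$$
(U_k-U_\infty)^{1-b}-(U_{k+1}-U_\infty)^{1-b}.
$$

The solution travels a distance $O(d_k)$ during $[k,k+1]$, and these bounds telescope. So it eventually stays near the accumulation point and has finite length.

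(b) The linearization at an equilibrium has the same structure, with $U$ replaced by its quadratic part $U^{(2)}$. Every quadratic form satisfies $|\nabla U^{(2)}|^2\ge c'|U^{(2)}|$ for some $c'>0$. By (18), $U^{(2)}$ decreases in unit time by at least a fixed multiple of $|U^{(2)}|$. At a stable equilibrium this gives exponential decay. At a saddle it gives exponential growth from any state with $U^{(2)}<0$, and hence an eigenvalue with positive real part.

By the center-stable manifold theorem [26, Thm. III.7], each saddle has a neighborhood such that the solutions that remain in it lie on a $C^1$ manifold of positive codimension. Countably many such neighborhoods cover the saddles. Preimages of null sets under the integer-time flow maps are null. ∎

The flux-decay result now follows from Lemma 3 and Theorems 2 and 3.

**Theorem 4.** *Consider (1) and (16). Suppose that $\lambda\ge1/2$ and $|P^*|<\varepsilon$, or that $h\le1/36$ and $P^*\in\operatorname{int}\mathcal D$. Then the unique stable operating point for $P^*$ is exponentially stable. Outside a null set of initial states, every solution with bounded angle differences and $\liminf_{t\to\infty}\min_iV_i(t)>0$ converges to it, with $\omega\to0$ and $u-P^l\to P^*$.*

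Thus, when $h\le1/36$, strict feasibility alone replaces the angle and Hessian hypotheses of [1].

**Remark 3.** The condition on the voltages cannot be dropped for the flux-decay model. Take two areas with $B_{12}E_1>F_1E_2$ and $\delta_1-\delta_2=\pi$. Solving $\nabla_VW=0$ gives $V_1>0>V_2$. The Hessian at this equilibrium is block diagonal and positive definite modulo rotation. In the two-axis model, moderate saliency makes such reversed states unstable.

**Theorem 5.** *Consider the two-axis model with the controllers (16). Let $\lambda\ge1/2$ and $\varsigma_iV_i^0<E_i$ for all $i$.*

*(a) If $P^*=0$, every solution satisfies $\omega\to0$ and $u-P^l\to0$. Almost every solution converges to the in-phase state $V=V^0$, $V'=0$, which is exponentially stable.*

*(b) Suppose also that $W$ has finitely many critical points modulo rotation. Then, for all sufficiently small $P^*$, every solution satisfies $\omega\to0$ and $u-P^l\to P^*$. Almost every solution converges to one exponentially stable equilibrium.*

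The saliency condition holds when $X_{di}=X_{qi}$. It also holds when $V_i^0\le E_{fi}$ and $X_{di}-X'_{di}<2(X_{qi}-X'_{qi})$.

*Proof.* (a) Consider a weakly stable critical point of $W$, and use the coordinates $(Z,\delta)$. At fixed $Z$,

$$
\partial_{\delta_i}W=-V_i'(E_i+\varsigma_iV_i),\qquad \partial_{\delta_i}^2W=V_i(E_i+\varsigma_iV_i)-\varsigma_iV_i'^2 .
$$

If $V_i'\ne0$, then $E_i+\varsigma_iV_i=0$ and the second derivative is negative. Hence $V'=0$.

Stationarity in $Z$ now gives $HZ=Ee$, so $|V|\le V^0$ and $E_i+\varsigma_iV_i>0$. The second derivative then forces $V_i\ge0$. If $V_i=0$, then $\partial_{\delta_i}^2W=0$, while the derivative of $\partial_{\delta_i}W$ in the direction $je_i$ of $Z_i$ is $-E_i\ne0$. The Hessian would be indefinite, so $V>0$.

Restricting $W$ to $V'=0$ gives a weakly stable operating point of the flux-decay model. By Theorem 2, it is the in-phase state.

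Conversely, (17) is the flux-decay energy of the phasors $Z$ plus

$$
\sum_i\Big(E_i(|Z_i|-V_i)+\tfrac12\varsigma_iV_i'^2\Big).
$$

Where $V>0$, this sum vanishes at $V'=0$ and is positive definite to second order in $V'$. So every stable flux-decay operating point for $P=0$ is stable in the two-axis model. Lemma 3 completes (a).

(b) All equilibria lie in a fixed compact set. As in Theorem 2, compactness and the inverse function theorem leave exactly one weakly stable equilibrium for small $P^*$, and it is stable. By Lemma 3, it remains to show that the angle differences stay bounded.

Let $\mathcal O$ be a union of small balls with disjoint closures in the torus of angle differences, centered at the critical angles. There is $c_1>0$ such that $|\nabla W|\ge2c_1$ whenever $\delta\notin\mathcal O$ and $\Psi$ is in its ball. For $|P^*|\le c_1$, (18) gives $d_k\ge c_1/C$ on every late unit interval during which $\delta$ is outside $\mathcal O$ at some time.

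Choose a smooth map $\chi$ from the torus to $\mathbf 1^\perp$ that agrees on each ball with a real lift of the angles. Then

$$
\tilde U=U+P^{*\top}(\delta-\chi(\delta))
$$

is bounded below. On an interval spent in $\mathcal O$ it decreases by $d_k^2$. On any other interval it decreases by at least $d_k^2-C_1|P^*|d_k$, with $C_1$ independent of $P^*$. For small $P^*$ this is at least $c_1^2/(2C^2)$. There are therefore finitely many intervals of the second kind, and $\delta$ eventually stays in one ball. ∎

**Remark 4.** If $\varsigma=0$, minimizing (17) over $Z$ leaves the Kuramoto potential $-\frac N2\langle\bar e(I+\mathcal L)^{-1}e\rangle$. Its normalized Laplacian has condition number below $1+1/\lambda$. The general criteria of [20], [21] would thus cover $\lambda\ge1$ at zero transfers. The line-by-line estimate (8) is what reaches the exact threshold and gives a bound at every loading.

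## 7. Case studies

### 7.1. Rings

Consider a ring of $n\ge5$ identical machines with line susceptance $B$. Then $\lambda=(4B/\kappa)\sin^2(\pi/n)$. The angles $\delta_i=2\pi i/n$ and the voltages $v_i=1/(1+\lambda)$ form an operating point for $P=0$ that carries a loop flow.

**Proposition 2.** *This operating point is stable if $\lambda<\frac12\big(1-\tan^2(\pi/n)\big)$. Consequently, the constant $3/2$ in Theorem 1 and the threshold $1/2$ in Theorems 2 and 5(a) cannot be lowered.*

*Proof.* The vectors $e^k$, $k\in\mathbb Z_n$, are orthonormal eigenvectors of $I+\mathcal L$, with eigenvalues $\ell_k=1+(4B/\kappa)\sin^2(\pi k/n)$. For $y=\sum_kc_ke^k$, formula (5) gives

$$
\mathcal H(y)=\sum_{k\in\mathbb Z_n}\Big(\tfrac12\ell_{1+k}|c_{1+k}|^2+\tfrac12\ell_{1-k}|c_{1-k}|^2-\tfrac14\ell_1|c_{1+k}-\bar c_{1-k}|^2\Big).
$$

The term $k=0$ is $\ell_1(\operatorname{Re}c_1)^2$, and $\operatorname{Im}c_1$ is the rotation. By Cauchy–Schwarz, each other term is positive definite in its variables if

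$$
\frac1{\ell_{1+k}}+\frac1{\ell_{1-k}}<\frac2{\ell_1}.
$$

For $k\ne0,\pm1$ this holds because both eigenvalues are at least $\ell_1$, and for $n\ge5$ one of them is larger. For $k=\pm1$ we have $\ell_0=1$ and $\ell_2=1+4\lambda\cos^2(\pi/n)$, and the condition reduces to the stated bound.

Every $\lambda<1/2$ meets this bound for large $n$, and $\langle1/v\rangle=1+\lambda$. The point remains stable in the two-axis model, as shown in the proof of Theorem 5. ∎

For example, take $B/\kappa=10$ and $P=0$. By Theorem 2, the stable operating point is unique for $n\le28$. By Proposition 2, a stable loop flow exists for every $n\ge29$. With constant voltages it appears at $n=5$.

### 7.2. A four-area network

The network simulated in [1] is a ring with $\kappa\approx(3.64,\,3.65,\,3.16,\,3.25)$. Its line reactances sum to less than $0.1772$, so $X_{\rm eff}\le0.0443$. The ratios $E_i/\kappa_i$ differ by a factor below $1.26$. The bound (3) gives $h<1$, and hence $\lambda>1$.

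Theorem 2, Corollary 1 and Proposition 1 therefore apply. At every loading, no stable operating point carries a loop flow, and at most one operating point is secure. We do not claim that this network meets the stronger condition of Theorem 3.

## 8. Conclusions and future work

In a well-connected lossless grid with constant excitation, a loop flow lowers the voltages so much that it becomes unstable. At zero transfers, the connectivity that guarantees this on every topology is exactly $1/2$. With sufficiently strong lines, the same mechanism gives a convex feasible set and a unique stable operating point with positive voltages throughout its interior.

Several questions remain. The constant $1/36$ is conservative, and we do not know the best condition for Theorem 3. The admissible transfers in Theorems 2 and 5(b) are not quantified, and loss of synchronism under large transfers is not excluded. Transmission losses are not covered. Finally, proportional regulation of $V_i$ increases $\kappa_i$, so tight local voltage control brings the loop flows back. It would be useful to know whether a coordinated exciter control can regulate the voltages without doing so.
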